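# A DIRECT PROOF OF ASYMPTOTIC NORMALITY FOR HARNESS EVALUATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Choosing a harness for a language-model agent requires error bars for configurations that may never have been run. The main theorem of HOP (Anonymous, 2026) supplies them: a cross-fitted estimator of the expected outcome is asymptotically normal, and its variance can be estimated consistently. The existing proof checks nine conditions in order to invoke two general theorems of double machine learning. We give a self-contained proof of about one page that never differentiates the score. One expansion controls both the mean and the mean square of the score error, and one second-moment identity then yields both conclusions. The proof covers the theorem at full strength under weaker hypotheses: a link with a Lipschitz gradient and noise with bounded conditional variance suffice.

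## 1 INTRODUCTION

An agent harness fixes choices such as the model, the tools, and the validation rules. These choices admit too many combinations to test, so most configurations must be evaluated from runs of other configurations. HOP (Anonymous, 2026) does this with a known link function whose parameters depend on the task in an unknown way. Its main result, Theorem 3.3 of that paper, justifies confidence intervals for the resulting estimates. Its selection and efficiency guarantees build on this result.

The original proof has two layers. The first establishes twice continuous Gâteaux differentiability, Neyman orthogonality, and a collection of moment and rate bounds. The second is imported: Theorems 3.1 and 3.2 of Chernozhukov et al. (2018) convert those properties into limit statements. Yet the estimator and its variance estimate are just the sample mean and sample variance of $n$ numbers. This suggests a question: *How little must we know about the errors in those numbers to obtain both limits?*

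It suffices that the mean and the mean square of each error be quadratic in the nuisance error, and both facts can be read from a single line. We contribute the following:

- *A short, complete proof*: Appendix A.1 replaces both layers. Its only probabilistic inputs, beyond conditioning, are Markov's inequality, Slutsky's lemma, and the i.i.d. central limit theorem and law of large numbers.
- *Weaker hypotheses*: A Lipschitz gradient replaces three continuous derivatives of the link, and two noise moments replace $q>2$. The folds may have any sizes.
- *Clustered runs*: The task-clustered version used in HOP's experiments follows by taking one conditional expectation.

## 2 RELATED WORK

**Proofs through general theory.** The score is the squared-loss case of the influence function of Farrell et al. (2020), which Ye et al. (2025) apply to combinatorial experiments. Both Farrell et al. (2020) and Anonymous (2026) obtain normality from Chernozhukov et al. (2018). Van der Laan et al. (2025) develop a broader theory for functionals of M-estimands, based on functional derivatives of the risk.

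**Direct proofs.** The shortest direct treatments we know leave work to be done in this model. Kennedy (2022) gives a general template in which mean-square convergence of the score and negligibility of a remainder must each be verified. Chernozhukov et al. (2023) treat linear, mean-square continuous functionals, a class that need not contain HOP's target (Section 3.2). Their variance bound also uses a fourth moment. Velez (2026) is closest to our setting, since he too works with the values of the nuisance at each covariate. He allows the number of folds to grow, but assumes fourth moments and uniformly bounded second derivatives of the score. HOP's hypotheses imply neither.

**Borrowed ideas.** The devices in our proof are standard, and we claim no new general technique. Conditioning on a separate training sample goes back at least to Bickel (1982) and Schick (1986). Splitting a score error into centered terms and a product remainder is the method of Chernozhukov et al. (2022; 2023). Variance consistency is commonly deduced from the empirical mean square of the score errors; see Chernozhukov et al. (2018) and, for a recent short argument, Chernozhukov & Shi (2026). Our contribution is to arrange these devices so that all the model-specific verifications reduce to one expansion and both limits follow from one statistic.

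## 3 METHOD AND THEORY

### 3.1 Problem Setting

A run $W=(S,X,Y)$ consists of a task context $S\sim P_0$, a configuration $X\in\mathcal X\subseteq\{0,1\}^d$, and a real outcome

$$
Y=G(X,\theta^*(S))+U,\qquad \mathbb E[U\mid X,S]=0. \tag{1}
$$

The link $G$ is known, and the $\mathbb R^p$-valued function $\theta^*$ is unknown. Fix a configuration $x\in\mathcal X$. The target is $\mu(x)=\mathbb E[G(x,\theta^*(S))]$.

Write $G_\theta$ for the gradient of $G$ in its second argument, and set

$$
\Lambda^*(S)=2\,\mathbb E\big[G_\theta(X,\theta^*(S))\,G_\theta(X,\theta^*(S))^\top\mid S\big],\qquad \eta^*=(\theta^*,\Lambda^*). \tag{2}
$$

For a candidate pair of functions $\eta=(\theta,\Lambda)$, HOP's score is

$$
\begin{aligned}
\psi(W;\eta)&=G(x,\theta(S))+B_\eta\,\{Y-G(X,\theta(S))\},\\
B_\eta&=2\,G_\theta(x,\theta(S))^\top\Lambda(S)^{-1}G_\theta(X,\theta(S)).
\end{aligned} \tag{3}
$$

This is equation 4 of Anonymous (2026) with the gradient of the squared loss written out.

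Given runs $W_1,\dots,W_n$, partition the indices, independently of the data, into a fixed number $F\ge2$ of folds $I_1,\dots,I_F$. Let $\hat\eta^{(-f)}$ be any measurable fit computed from the runs outside $I_f$, such as the fit in HOP's Algorithm 1. For $i\in I_f$, put $\hat\psi_i=\psi(W_i;\hat\eta^{(-f)})$. The estimators are

$$
\hat\mu(x)=\frac1n\sum_{i=1}^n\hat\psi_i,\qquad
\hat\sigma_x^2=\frac1n\sum_{i=1}^n\{\hat\psi_i-\hat\mu(x)\}^2. \tag{4}
$$

### 3.2 Challenges

A proof must handle three features of this setting.

1. *Slow nuisance estimates.* The fits converge only at rate $o(n^{-1/4})$, so their first-order effect on $\hat\mu(x)$ must cancel.
2. *Nonlinear extrapolation.* The configuration $x$ may never be observed. With an exponential link, the functions $z\mapsto\exp(\theta_0+\sum_j\theta_jz_j)$ span all functions on $\mathcal X$, because distinct monomials in the $e^{\theta_j}$ are linearly independent. The span contains the indicator of an unobserved $x$, which has mean square zero and target value one. Results for mean-square continuous linear functionals therefore do not apply as they stand.
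3. *Dependent folds.* Each fold helps to train the fits for the others. In particular, conditioning on all the fits being accurate can destroy the independence of the runs.

### 3.3 A Direct Comparison with the True Scores

We compare $\hat\psi_i$ with the i.i.d. variables $\psi(W_i;\eta^*)$.

**Expansion.** We linearize the link $G$ and leave the weight $B_\eta$ unexpanded. An error in the weight multiplies either the noise, which is centered, or an error in the link, which is already small. Lipschitz continuity of the weight is therefore enough.

**Aggregation.** Within each fold, we add the square of the sum of the score errors to the sum of their squares. The first part controls $\hat\mu(x)$, and the second controls $\hat\sigma_x$. The conditional mean of this statistic can be computed exactly, without separating a bias term from an empirical process.

Table 1: What replaces each part of the original proof.

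| Task | Anonymous (2026), Appendix A.2 | This paper |
|---|---|---|
| Regularity of the expected score | Two Gâteaux derivatives and dominated convergence | Not needed |
| First-order cancellation | Derivative along a nuisance path | Equation 5 |
| Mean-square continuity | Separate estimate | Equation 5 |
| Quadratic bias | Second path derivatives of the weight, residual, and matrix inverse | Equation 5 |
| Normality | Cited general theorem | Equation 7 and the central limit theorem |
| Variance consistency | Second cited general theorem | Equation 7 and the law of large numbers |

### 3.4 Theoretical Guarantees

Vectors carry the Euclidean norm and matrices the Frobenius norm.

**Assumption 3.1** (Regularity).

(A1) ***Sampling.*** *The runs are i.i.d. and satisfy equation 1.*

(A2) ***Nuisance values.*** *Fix a compact convex set $\mathcal B\subset\mathbb R^p$ and constants $0<c<C<\infty$. Let $T$ consist of the measurable pairs $(\theta,\Lambda)$ such that, almost surely, $\theta(S)\in\mathcal B$ and $\Lambda(S)$ is symmetric with eigenvalues in $[c,C]$. The true pair $\eta^*$ lies in $T$.*

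(A3) ***Link.*** *For each $z\in\mathcal X$, the function $G(z,\cdot)$ is differentiable near $\mathcal B$, and its gradient is Lipschitz on $\mathcal B$.*

(A4) ***Rates.*** *For some deterministic $\epsilon_n=o(n^{-1/4})$ and $\Delta_n\to0$, with probability at least $1-\Delta_n$ all $F$ fits lie in*

$$
\mathcal T_n=\big\{(\theta,\Lambda)\in T:\ \|\theta-\theta^*\|_{L^2(P_0)}\le\epsilon_n,\ \|\Lambda-\Lambda^*\|_{L^2(P_0)}\le\epsilon_n\big\}.
$$

(A5) ***Noise.*** *For some constant $M$, we have $\mathbb E[U^2\mid S]\le M$ almost surely.*

Assumption 3.2 of Anonymous (2026) implies these conditions. Items (A1), (A2), and (A4) are unchanged. Its bounded second derivatives give our (A3) because $\mathcal B$ is convex. Its bounded conditional moment of order $q>2$ gives our (A5) by Jensen's inequality. The next theorem thus contains Theorem 3.3 of that paper.

**Theorem 3.2** (Normality and Variance Consistency). *Under Assumption 3.1, for each fixed $x\in\mathcal X$,*

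$$
\sqrt n\,\{\hat\mu(x)-\mu(x)\}\xrightarrow{d}N(0,\sigma_x^2)
\qquad\text{and}\qquad
\hat\sigma_x^2\xrightarrow{p}\sigma_x^2,
$$

*where*

$$
\sigma_x^2=\operatorname{Var}\Big(G(x,\theta^*(S))+2\,G_\theta(x,\theta^*(S))^\top\Lambda^*(S)^{-1}G_\theta(X,\theta^*(S))\,U\Big).
$$

The proof is in Appendix A.1. It allows $\sigma_x=0$, in which case the limit is a point mass. When $\sigma_x>0$, as the original assumes, the interval $\hat\mu(x)\pm z_{1-\alpha/2}\hat\sigma_x/\sqrt n$ has limiting coverage $1-\alpha$.

The same proof handles the design of Appendix B of Anonymous (2026), where every task is run under each configuration in a fixed set $\mathcal A\subseteq\mathcal X$.

**Corollary 3.3** (Task-Clustered Runs). *Let the data be $n$ i.i.d. copies of $V=(S,(Y_a)_{a\in\mathcal A})$. Draw $X$ uniformly from $\mathcal A$, independently of $V$, and suppose that $W=(S,X,Y_X)$ satisfies equation 1, (A2), (A3), and (A5). Split the data by task, assume (A4), and form the estimators in equation 4 from*

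$$
\bar\psi(V;\eta)=\frac1{|\mathcal A|}\sum_{a\in\mathcal A}\psi\big((S,a,Y_a);\eta\big).
$$

*Then both limits in Theorem 3.2 hold with $\sigma_x^2=\operatorname{Var}\bar\psi(V;\eta^*)$.*

**Remark 3.4** (Selection and Efficiency). *Equation 8 below gives $\hat\mu(x)=n^{-1}\sum_i\psi(W_i;\eta^*)+o_p(n^{-1/2})$. This expansion is all that Corollary 3.4 and Theorem A.5 of Anonymous (2026) require of the estimator. Their remaining arguments are unaffected, and we do not repeat them.*

## 4 CONCLUSION

HOP's main theorem follows from one expansion of the link, one second-moment identity, and the classical limit theorems. The general theory of double machine learning is not needed, and neither are the third derivative and the extra noise moment that were used to invoke it.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system.

## A PROOFS FOR SECTION 3.4

### A.1 Proof of Theorem 3.2

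*Proof.* The constants in $O(\cdot)$ are deterministic and depend only on $G,\mathcal X,\mathcal B,c,C,M$. Since $\mathcal X$ is finite and $\mathcal B$ is compact, (A3) makes $G$ and $G_\theta$ bounded on $\mathcal X\times\mathcal B$.

**Step 1: One run.** Fix $\eta=(\theta,\Lambda)\in\mathcal T_n$. Suppressing the argument $S$, write

$$
h=\theta-\theta^*,\qquad \rho=\|h\|+\|\Lambda-\Lambda^*\|,\qquad g_z=G_\theta(z,\theta^*),\qquad B_*=B_{\eta^*}.
$$

Here $\rho$ is a function of $S$ alone, with $\rho=O(1)$ and $\mathbb E\rho^2\le4\epsilon_n^2$.

Each of the three factors of $B_\eta$ is bounded and Lipschitz in the values $(\theta,\Lambda)$ allowed by (A2). For the middle factor, this follows from $\Lambda_1^{-1}-\Lambda_2^{-1}=\Lambda_1^{-1}(\Lambda_2-\Lambda_1)\Lambda_2^{-1}$. Hence $B_\eta=O(1)$ and $B_\eta-B_*=O(\rho)$. Integrating the Lipschitz gradient along the segment from $\theta^*$ to $\theta$ gives

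$$
G(z,\theta)=G(z,\theta^*)+g_z^\top h+O(\rho^2),\qquad z\in\mathcal X.
$$

Substituting this into equation 3 at $z=x$ and $z=X$ yields

$$
\psi(W;\eta)=G(x,\theta^*)+g_x^\top h+B_\eta\,(U-g_X^\top h)+O(\rho^2).
$$

Subtract $\psi(W;\eta^*)=G(x,\theta^*)+B_*U$, and absorb $(B_\eta-B_*)g_X^\top h$ into the remainder:

$$
\boxed{\,D_\eta:=\psi(W;\eta)-\psi(W;\eta^*)=(B_\eta-B_*)\,U+(g_x-B_*g_X)^\top h+O(\rho^2).\,} \tag{5}
$$

All three terms are $O((1+|U|)\rho)$, so (A5) gives $\mathbb E[D_\eta^2\mid S]=O(\rho^2)$. The first term has mean zero given $(X,S)$. The second has mean zero given $S$, because equation 2 gives

$$
\mathbb E[B_*g_X^\top\mid S]=g_x^\top(\Lambda^*)^{-1}\,2\,\mathbb E[g_Xg_X^\top\mid S]=g_x^\top.
$$

Therefore, uniformly over $\eta\in\mathcal T_n$,

$$
\mathbb E[D_\eta]=O(\epsilon_n^2),\qquad \mathbb E[D_\eta^2]=O(\epsilon_n^2). \tag{6}
$$

**Step 2: One fold.** Let $\psi_i^*=\psi(W_i;\eta^*)$ and $D_i=\hat\psi_i-\psi_i^*$, and define

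$$
Q_f=\Big(\sum_{i\in I_f}D_i\Big)^2+\sum_{i\in I_f}D_i^2.
$$

Let $\mathbb E_f$ denote expectation given the split and the fit $\eta=\hat\eta^{(-f)}$. Under this conditioning, the $m=|I_f|\le n$ errors in fold $f$ are i.i.d. copies of $D_\eta$. Whenever $\eta\in\mathcal T_n$, equation 6 therefore gives

$$
\mathbb E_f[Q_f]=m(m-1)\,(\mathbb E_fD_\eta)^2+2m\,\mathbb E_f[D_\eta^2]=O(n^2\epsilon_n^4+n\epsilon_n^2). \tag{7}
$$

By (A4) and Markov's inequality, for every $t>0$,

$$
\Pr(Q_f>tn)\le\Delta_n+O(n\epsilon_n^4+\epsilon_n^2)/t\longrightarrow0.
$$

Both nonnegative parts of $Q_f$ are thus $o_p(n)$. Summing over the $F$ folds,

$$
\frac1{\sqrt n}\sum_{i=1}^nD_i\xrightarrow{p}0,\qquad \frac1n\sum_{i=1}^nD_i^2\xrightarrow{p}0. \tag{8}
$$

**Step 3: Both limits.** The $\psi_i^*$ are i.i.d. copies of $G(x,\theta^*)+B_*U$, which has mean $\mu(x)$ and finite variance $\sigma_x^2$. The first limit in equation 8, the central limit theorem, and Slutsky's lemma give

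$$
\sqrt n\,\{\hat\mu(x)-\mu(x)\}=\frac1{\sqrt n}\sum_{i=1}^n\{\psi_i^*-\mu(x)\}+o_p(1)\xrightarrow{d}N(0,\sigma_x^2).
$$

Let $s_n^2$ be the sample variance of the $\psi_i^*$, with divisor $n$. The law of large numbers gives $s_n\xrightarrow{p}\sigma_x$. Subtracting the sample mean is an orthogonal projection of $\mathbb R^n$, so the triangle inequality and the second limit in equation 8 give

$$
|\hat\sigma_x-s_n|\le\Big(\frac1n\sum_{i=1}^nD_i^2\Big)^{1/2}\xrightarrow{p}0.
$$

Hence $\hat\sigma_x^2\xrightarrow{p}\sigma_x^2$. □

### A.2 Proof of Corollary 3.3

*Proof.* For each fixed $\eta\in T$, we have $\bar\psi(V;\eta)=\mathbb E[\psi(W;\eta)\mid V]$. Conditional expectation preserves means and does not increase second moments. Thus equation 6 also holds for $\bar\psi(V;\eta)-\bar\psi(V;\eta^*)$, and $\bar\psi(V;\eta^*)$ has mean $\mu(x)$ and finite variance. Steps 2 and 3 use no other property of the score, so they apply with tasks in place of runs. □
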